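# A Short Convergence Proof for Feasibility Verification and Upper Bound Computation in Global Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Füllner, Kirst, Otto, and Rebennack (2024) show that feasibility verification with approximate active index sets makes spatial branch-and-bound (SBB) algorithms converge. They assume continuously differentiable data, the linear independence constraint qualification (LICQ) in all globally minimal points, convergent bounding procedures, and a verification subroutine for equations. We give a short, self-contained proof of their results on these algorithms under the same assumptions. Given convergent bounds on the first derivatives of the constraints, we also construct the subroutine. Their construction rests on Miranda's theorem and a coordinate transformation. Ours checks one scalar inequality and is justified by minimizing a function over a ball. If LICQ also holds with the active box constraints included, this test can be applied to all constraints at once. It then yields finite termination with valid bounds for every positive tolerance.

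**Keywords:** branch-and-bound • deterministic upper bounds • feasibility verification • error bounds • convergence

## 1. Introduction

This article is concerned with convergent upper bounds for the optimal value of

$$
P(B):\quad v^*:=\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad g_i(x)\le 0,\ i\in I,\quad h_j(x)=0,\ j\in J,\quad x\in B .
$$

Here $B$ is a box, $I$ and $J$ are finite, and all functions are continuously differentiable on an open set containing $B$. The feasible set $M(B)$ is assumed to be nonempty. We assume LICQ in every globally minimal point, that is, the gradients of the $h_j$ and of the active $g_i$ are linearly independent there.

An SBB algorithm stops when its lower and upper bounds for $v^*$ are close. Objective values of almost feasible points need not be upper bounds (Tuy 2010, Kirst et al. 2015). One therefore verifies that a small box contains a feasible point and bounds $f$ on that box. Kearfott (1998) and Domes and Neumaier (2015) do so by interval Newton methods. Convergent upper bounds are obtained by Kirst et al. (2015) for inequality constraints, by Kirst and Füllner (2025) through restricted right-hand sides, and by Füllner et al. (2021) for equality constraints. The last method applies an extension of the theorem of Miranda (1940) after a change of coordinates. Xu and Yap (2019) analyze a related test for square systems.

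Füllner et al. (2024), abbreviated FKOR, treat both types of constraints. Their theorem 2 shows that verification eventually succeeds around globally minimal points. Their theorems 3 and 4 and corollary 2 deduce convergence of SBB. These results presuppose a subroutine for equations, whose existence is imported from the analysis of Füllner et al. (2021). The proofs also use a lemma of Kirst et al. (2015) and the convergence theory of Horst and Tuy (1996).

### 1.1. Contribution

We replace this chain by three short proofs. Beyond calculus, they use only the Weierstrass theorem and König's lemma on infinite trees.

1. Proposition 1 constructs the subroutine from convergent bounds on the constraints and their first derivatives. This is the main simplification: no fixed point theorem, sign conditions on facets, change of coordinates, or restriction on the shape of boxes is needed.
2. Theorem 1 proves theorem 2 of FKOR for their algorithm and every subroutine that they admit.
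3. Theorem 2 proves their theorems 3 and 4 and corollary 2 by following one path of the search tree. Finite termination turns out not to require monotone lower bounds.

If LICQ holds with the active box constraints included, items 1 and 3 alone give a convergent SBB algorithm (Corollary 1). The conversion of inequalities into equations is then unnecessary as well.

The underlying ideas have earlier sources. Proposition 1(a) is a computable instance of the classical principle that a residual with slope bounded away from zero has a nearby zero (Ioffe 1979, Wu and Ye 2001, Azé and Corvellec 2004). Its proof uses the usual finite-dimensional substitute for the variational principle of Ekeland (1974). For the relation of such estimates to constraint qualifications, see Robinson (1976) and Zuo et al. (2026). Approximate active index sets are due to Kirst et al. (2015). The proof of Theorem 1 condenses the argument of FKOR, and nested paths of boxes are a standard tool (Horst and Tuy 1996). Our part is to turn the slope principle into a test that provably succeeds on small boxes, and to derive the whole convergence result from these elements.

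### 1.2. Structure

Section 2 presents the test, Section 3 treats approximate active index sets, and Section 4 proves convergence of SBB. Section 5 concludes.

Norms are Euclidean, and arithmetic is exact. Boxes are not single points. A box $X$ has midpoint $\operatorname{mid}(X)$ and diagonal length $\mathrm w(X)$, and $X[\delta]:=X+[-\delta,\delta]^n$. A nested sequence of boxes with $\mathrm w(X_k)\to0$ is *exhaustive*. It has exactly one common point.

We fix a box $\widetilde B$ in the domain of the functions with $B\subset\operatorname{int}(\widetilde B)$. *Convergent bounds* for a function $\varphi$ are numbers $\ell_\varphi(X)\le\min_X\varphi$ and $u_\varphi(X)\ge\max_X\varphi$, given for boxes $X\subseteq\widetilde B$, that tend to $\varphi(x)$ along every exhaustive sequence with common point $x$. Like FKOR, we assume such bounds for $f$, $g_i$, and $h_j$. We put $u_f(X):=+\infty$ if $X\not\subseteq\widetilde B$.

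## 2. Feasibility Verification by a Residual Test

We distinguish two properties of a verification method.

**Definition 1.** A *verification procedure* for a constraint system receives a box $X\subseteq B$ and either fails or returns some $\delta>0$.

- It is *sound* if $X[\delta]$ contains a solution of the system whenever $\delta$ is returned.
- It is *complete at* $x^*$ if, along every exhaustive sequence $(X_k)$ with common point $x^*$, it succeeds for all large $k$ and the returned values satisfy $\delta_k\to0$.

Consider a finite system

$$
F_i(x)=0,\ i\in\mathcal E,\qquad F_i(x)\le0,\ i\in\mathcal I, \tag{1}
$$

whose functions are continuously differentiable on a neighborhood of $\widetilde B$. In this section, we assume convergent bounds for the $F_i$ and for their partial derivatives $\partial_mF_i$.

Let $R_i:=F_i$ for $i\in\mathcal E$ and $R_i:=\max\{F_i,0\}$ for $i\in\mathcal I$. The *residual* $\rho:=\|R\|$ vanishes exactly at the solutions of (1). Because $t\mapsto\max\{t,0\}^2$ is continuously differentiable, so is $\rho^2$. Wherever $\rho(x)>0$, we thus have

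$$
\nabla\rho(x)=\sum_i\lambda_i\nabla F_i(x)\qquad\text{with the unit vector }\lambda=R(x)/\rho(x). \tag{2}
$$

For an index set $A\neq\emptyset$, define the continuous function

$$
s_A(x):=\min_{\lambda\in\mathbb R^A,\ \|\lambda\|=1}\Big\|\sum_{i\in A}\lambda_i\nabla F_i(x)\Big\|, \tag{3}
$$

and put $s_\emptyset:=1$. The value $s_A(x)$ is positive exactly if the gradients in (3) are linearly independent. For $1\le|A|\le n$, it is the smallest singular value of the matrix that they form.

**Algorithm (RES)** (Residual Test)

**Input:** System (1) and a box $X$.

1. Set $c:=\operatorname{mid}(X)$, $r:=\sqrt{\mathrm w(X)}$, and $Z:=X[r]$. Fail if $Z\not\subseteq\widetilde B$.
2. Set $A:=\mathcal E\cup\{i\in\mathcal I\mid u_{F_i}(Z)\ge0\}$ and
$$\sigma:=s_A(c)-\Delta,\qquad \Delta:=\sum_{i\in A}\sum_{m=1}^n\big(u_{\partial_mF_i}(Z)-\ell_{\partial_mF_i}(Z)\big).$$
3. If $2\rho(c)<\sigma r$, return $\delta:=r+\mathrm w(X)$. Otherwise, fail.

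The square root makes the radius $r$ tend to zero more slowly than the residual at the midpoint.

**Proposition 1.**

(a) *If (RES) returns $\delta$ on $X$, then (1) has a solution within distance $\delta$ of every point of $X$. In particular, (RES) is sound.*

(b) *(RES) is complete at every solution $x^*\in B$ of (1) at which the gradients of the equations and of the active inequalities are linearly independent.*

**Proof.** (a) Success implies $\sigma>0$. Let $z$ minimize

$$
\phi(x):=\rho(x)+\frac{\sigma}{2r}\|x-c\|^2
$$

over the ball $\|x-c\|\le r$, which lies in $Z$. From $\phi(z)\le\phi(c)=\rho(c)<\sigma r/2$, we obtain $\|z-c\|<r$.

Suppose that $\rho(z)>0$. Then $\nabla\phi(z)=0$, so that

$$
\|\nabla\rho(z)\|=\frac{\sigma}{r}\|z-c\|<\sigma .
$$

On the other hand, the unit vector $\lambda=R(z)/\rho(z)$ is supported in $A$, because all other constraints hold on $Z$. Hence (2) gives

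$$
\|\nabla\rho(z)\|\ge\Big\|\sum_{i\in A}\lambda_i\nabla F_i(c)\Big\|-\sum_{i\in A}\|\nabla F_i(z)-\nabla F_i(c)\|\ge s_A(c)-\Delta=\sigma,
$$

a contradiction. Thus $z$ solves (1), and $\|z-x\|\le r+\mathrm w(X)$ for all $x\in X$.

(b) Let $(X_k)$ be exhaustive with common point $x^*$. Then so is $(Z_k)$, and $Z_k\subseteq\widetilde B$ for large $k$. By convergence of the bounds, $A_k$ eventually equals the index set $A^*$ of the equations and the inequalities active in $x^*$, and $\Delta_k\to0$. Therefore, $\sigma_k\to s_{A^*}(x^*)>0$.

The residual has a Lipschitz constant $L$ on $\widetilde B$ and vanishes in $x^*$, so $\rho(c_k)\le L\,\mathrm w(X_k)=Lr_k^2$. Consequently, $2\rho(c_k)/r_k\to0$, and the test in step 3 is passed for all large $k$. Finally, $\delta_k=r_k+r_k^2\to0$. □

## 3. Feasibility Verification Using Approximate Active Index Sets

FKOR reduce $P(B)$ to systems of equations, for which they postulate a subroutine.

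**Assumption 1** (Algorithm (VER)). *There is a verification procedure (VER) with the following property. For every problem with only equality and box constraints that satisfies the assumptions of Section 1, (VER) is complete at each globally minimal point $x^*$. Moreover, for large $k$, its success on $X_k$ verifies a solution $\tilde x_k$ of the equations with $\|\tilde x_k-x^*\|\le\delta_k$.*

Assumption 1 of FKOR asks for a feasible point $\tilde x_k$, which also obeys the box constraint of the problem. It therefore implies ours. By Proposition 1, (RES) applied to the equations alone satisfies our assumption whenever convergent bounds on their derivatives are available.

**Algorithm 1** (Algorithm 1 of FKOR)

**Input:** A box $X\subseteq B$.

1. Fail if $\ell_{g_i}(X)>0$ for some $i\in I$, or if $0\notin[\ell_{h_j}(X),u_{h_j}(X)]$ for some $j\in J$.
2. Set $\bar I_0(X):=\{i\in I\mid \ell_{g_i}(X)\le0\le u_{g_i}(X)\}$.
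3. Apply (VER) to
$$\overline P(X):\quad\min f(x)\quad\text{s.t.}\quad h(x)=0,\quad g_i(x)=0,\ i\in\bar I_0(X),\quad x\in X,$$
and pass on its outcome.

**Theorem 1.** *Under Assumption 1, Algorithm 1 is complete at every globally minimal point $x^*$ of $P(B)$. Along every exhaustive sequence in $B$ with common point $x^*$, it verifies for all large $k$ a point $\tilde x_k$ with*

$$\|\tilde x_k-x^*\|\le\delta_k,\qquad g(\tilde x_k)\le0,\qquad h(\tilde x_k)=0 .$$

*If (VER) also guarantees the box constraint, as FKOR assume, or if $x^*\in\operatorname{int}(B)$, then $\tilde x_k\in M(B)$ for all large $k$.*

**Proof.** Let $I_0:=\{i\in I\mid g_i(x^*)=0\}$. As $X_k$ contains the feasible point $x^*$, step 1 never fails and $I_0\subseteq\bar I_0(X_k)$. For $i\notin I_0$, we have $u_{g_i}(X_k)\to g_i(x^*)<0$. Choose $K$ such that these bounds are negative for all $k\ge K$.

From index $K$ on, (VER) always receives the same equations, namely $h=0$ and $g_i=0$, $i\in I_0$. Their solutions in $X_K$ are feasible for $P(B)$ and include $x^*$. Hence $x^*$ is globally minimal for $\overline P(X_K)$. Every globally minimal point of this problem is also one of $P(B)$, so LICQ is inherited.

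Assumption 1, applied to $\overline P(X_K)$ and $(X_k)_{k\ge K}$, now provides $\delta_k\to0$ and the points $\tilde x_k$. Since $\tilde x_k\to x^*$, the inequalities with $i\notin I_0$ hold in $\tilde x_k$ for large $k$. The last claim follows from $\tilde x_k\in X_K\subseteq B$ in the first case and from $\tilde x_k\to x^*$ in the second. □

The first case of Theorem 1 is theorem 2 of FKOR.

**Remark 1.** Algorithm 1 is sound if (VER) only ever verifies solutions inside $X$, because the omitted inequalities hold there. On the larger box $X[\delta]$, they may be violated.

For example, take $B=[0,16]$, $f(x)=x$, $h(x)=x^2-24x+140$, and $g(x)=1-(x-10)^2$, so that $M(B)=\{14\}$. On $X=[0,8]$, interval arithmetic encloses $h$ in $[-52,204]$ and $g$ in $[-99,-3]$. Thus $g$ is omitted. A subroutine that verifies the zero $10$ of $h$ and returns $\delta=3$ produces the false upper bound $11$. For this reason, we state soundness as a separate hypothesis below. The convergence statements of FKOR do not need it.

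## 4. Computing Upper Bounds Within an SBB Framework

Let $v(X)$ be the minimum of $f$ on $M(B)\cap X$, with $v(X)=+\infty$ if this set is empty. Following FKOR, we assume lower bounds $\ell(X)\le v(X)$ with

$$
\lim_{k\to\infty}\ell(X_k)=\lim_{k\to\infty}v(X_k) \tag{4}
$$

along all exhaustive sequences in $B$. They are *monotone* if $X\subseteq Y$ implies $\ell(X)\ge\ell(Y)$. The initial box is assigned $\ell(B):=-\infty$.

The following is algorithm 2 of FKOR, with the stopping rule described in their text and with an arbitrary verification procedure.

**Algorithm 2** (SBB Algorithm)

**Input:** Problem $P(B)$, a tolerance $\varepsilon\ge0$, and a verification procedure.

Start with $k:=0$, $\ell_0:=-\infty$, $u_0:=+\infty$, and $\mathcal L:=\{B\}$. While $\mathcal L\ne\emptyset$ and $u_k-\ell_k>\varepsilon$, repeat:

1. Increase $k$ by one. Remove a box with smallest lower bound from $\mathcal L$ and bisect it along a longest edge.
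2. Add each half $X$ with $\ell(X)<+\infty$ and $\ell(X)\le u_{k-1}$ to $\mathcal L$, and apply the verification procedure to it.
3. Let $u_k$ be the minimum of $u_{k-1}$ and the values $u_f(X[\delta])$ for the successful calls.
4. Delete all boxes with $\ell(X)>u_k$ from $\mathcal L$. If $\mathcal L\neq\emptyset$, set $\ell_k:=\min_{X\in\mathcal L}\ell(X)$.

**Theorem 2** (Convergence of Algorithm 2). *Let the lower bounds satisfy (4), and let the verification procedure be complete at every globally minimal point of $P(B)$.*

(a) *For every $\varepsilon>0$, Algorithm 2 stops after finitely many iterations.*

(b) *If it does not stop for $\varepsilon=0$, then verification succeeds on arbitrarily small boxes around some globally minimal point, and $u_k\to v^*$. If the lower bounds are monotone, then also $\ell_k\to v^*$.*

(c) *If the procedure is sound for the constraints of $P(B)$, then $\mathcal L\neq\emptyset$ and $\ell_k\le v^*\le u_k$ throughout.*

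**Proof.** A box containing a globally minimal point has $\ell(X)\le v^*$. It is therefore not discarded as long as the nonincreasing sequence $(u_k)$ stays at or above $v^*$. Thus,

$$
u_k\ge v^*\quad\Longrightarrow\quad\mathcal L\neq\emptyset\ \text{ and }\ \ell_k\le v^*. \tag{5}
$$

Soundness implies $u_k\ge v^*$, which proves (c).

For (a) and (b), consider an infinite run with any $\varepsilon\ge0$. The bisected boxes form an infinite tree in which each node has at most two children. By König's lemma, it contains an infinite path $Z_1\supset Z_2\supset\cdots$. This sequence is exhaustive, because $n$ bisections at least halve the longest edge. Let $x^*$ be its common point, and let $Z_\nu$ be selected in iteration $k_\nu+1$. Then

$$
\ell_{k_\nu}=\ell(Z_\nu)\qquad\text{and}\qquad u_{k_\nu}-\ell_{k_\nu}>\varepsilon . \tag{6}
$$

The values $v(Z_\nu)\ge v^*$ are nondecreasing, with some limit $\bar v\le+\infty$. By (4), we have $\ell_{k_\nu}\to\bar v$. Since $(u_k)$ is nonincreasing, (6) yields $u_k\ge\bar v\ge v^*$ for all $k$. Now (5) gives $\ell_k\le v^*$ for all $k$, and so $\bar v=v^*$. Hence every $Z_\nu$ contains a globally minimal point. As these points form a closed set, $x^*$ is one of them.

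The verification procedure was applied to each $Z_\nu$, $\nu\ge2$. By completeness, it succeeded for all large $\nu$, with $\delta_\nu\to0$. The boxes $Z_\nu[\delta_\nu]$ contain $x^*$ in their interior and shrink to it, so they have an exhaustive subsequence in $\widetilde B$. Along this subsequence, $u_f$ tends to $f(x^*)=v^*$. Therefore, $u_k\to v^*$.

It follows that $u_{k_\nu}-\ell_{k_\nu}\to0$. By (6), this forces $\varepsilon=0$, which proves (a). For monotone lower bounds, $(\ell_k)$ is nondecreasing, so $\ell_{k_\nu}\to v^*$ implies $\ell_k\to v^*$. This completes (b). □

By Theorem 1, parts (a) and (b) apply to Algorithm 1 with every subroutine that satisfies Assumption 1. This gives theorems 3 and 4 and corollary 2 of FKOR. With (RES), both the postulated subroutine and Section 3 can be dispensed with.

**Corollary 1.** *Assume (4) and convergent bounds for the partial derivatives of all $g_i$ and $h_j$. Let LICQ hold in all globally minimal points with the active box constraints included. In Algorithm 2, apply (RES) to all constraints of $P(B)$, writing $x\in B$ as $2n$ inequalities. Then all conclusions of Theorem 2 hold. In particular, for every $\varepsilon>0$, the algorithm stops with*

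$$\ell_k\le v^*\le u_k\le\ell_k+\varepsilon .$$

**Proof.** By Proposition 1, the procedure is sound and is complete at every globally minimal point. Apply Theorem 2. □

For the Miranda-based method, FKOR require strictly satisfied box constraints and nondeformed sequences of boxes in addition to LICQ. Under the first of these requirements no box constraint is active, so the LICQ hypothesis of Corollary 1 is met.

**Remark 2.** The vector $\lambda$ in (2) has nonnegative entries for $i\in\mathcal I$. Hence the proof of Proposition 1 is unchanged if the minimum in (3) is restricted to such vectors. The condition $s_{A^*}(x^*)>0$ then becomes the dual form of the Mangasarian–Fromovitz constraint qualification. The proof of Theorem 2 does not use LICQ, so Corollary 1 holds for the modified test under this weaker qualification, again with the box constraints included. More than $n$ constraints may then be active, although $s_A$ is in general no longer a singular value.

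## 5. Conclusion

The convergence results of FKOR follow from three elementary facts. A small residual with a steep slope has a nearby zero. Approximate active index sets become constant along a shrinking sequence of boxes around a feasible point. An infinite SBB run contains a path that shrinks to a globally minimal point. With the residual test, the first and third facts already give a convergent algorithm with valid bounds.

The test needs convergent bounds on first derivatives. It replaces the Miranda-based method, whose own convergence proof we have not revisited. We have not compared the two methods computationally and make no claim about their relative speed.
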